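\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,mdframed,hyperref}

\newtheorem{inftheorem}{Informal Theorem}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\eps}{\varepsilon}

\title{On Randomness in Stable Language Generation:\\ Random Tell-Tales and a Covering Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

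\begin{document}
\maketitle

\begin{abstract}
A generator is \emph{stable} if the set of strings it can produce changes only finitely often during training. Kalavasis, Mehrotra, and Velegkas \cite{KMV24} showed that a stable generator may be unable to find even one infinite subset of the target language. Their result, like the later characterization of \cite{MPVZ26}, concerns deterministic training. We ask what changes if training may toss coins.

For language identification, success with probability one can always be derandomized. This fails for stable generation. On a simple collection of regular languages, a randomized generator succeeds with probability one, while every generator whose outputs have finite descriptions has worst-case success probability zero. We characterize the countable collections that admit almost-sure stable generation by a probabilistic version of Angluin's condition.

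We then determine the optimal success probability for every countable collection and every Borel requirement on the final support. It is the reciprocal of the value of an online fractional covering game, for both adversarial and i.i.d.\ data. For exact and approximate breadth it lies in $\{1,\frac12,\frac13,\dots\}\cup\{0\}$, whereas for infinite coverage it can be any real number in $[0,1]$. For the languages that omit at most $k$ integers, a stable valid support of upper density one is achievable almost surely, and one of lower density $\rho$ is achievable with probability exactly $1/(1+k\rho)$.
\end{abstract}

\section{Introduction}

In language generation in the limit \cite{KM24}, an adversary picks a target $K$ from a known countable collection $\cL$ and commits to an order in which to list its strings. The generator reads the list and must, from some point on, produce only strings of $K$. Kleinberg and Mullainathan proved that this is always possible. By comparison, identifying $K$ is possible only for rather special collections \cite{Gol67,Ang80}.

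The generator of \cite{KM24} may revise its support forever. Kalavasis, Mehrotra, and Velegkas \cite{KMV25,KMV24} therefore studied \emph{stable} generators, whose support is eventually constant, and found that stability is costly. For the collection consisting of $\N$ and the sets $\N\setminus\{i\}$, no generator is guaranteed to settle on an infinite subset of the target. The adversary picks an unseen element of the current support, withholds it until the support changes, reveals it, and repeats.

\paragraph{Main Questions.}
This adversary needs to know the current support. It can work the support out in advance because the support is a deterministic function of the data: the generators of \cite{KMV24} use randomness to sample, but not to learn. Actual training procedures are randomized, which suggests the following question.

\begin{mdframed}
\textbf{Question \#1.} \emph{Can randomized training make a generator stable and correct with probability one when deterministic training cannot? If so, for which collections?}
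\end{mdframed}

Experience with identification suggests that it cannot. There, once computability is ignored, any success probability above $1/2$ can be derandomized by a majority vote \cite{Pit89,Ang88,CPT25}. But a language has uncountably many infinite subsets, so two successful runs of a generator need never agree. For the same reason, voting says little about smaller success probabilities.

\begin{mdframed}
\textbf{Question \#2.} \emph{Given a collection and a notion of breadth, what is the largest probability with which a generator can stabilize on a correct support?}
\end{mdframed}

\subsection{Our Contributions and Technical Novelty}

\paragraph{Results for Question \#1.}
Following \cite{KMV24}, a support has \emph{infinite coverage} if it is an infinite subset of the target. For this goal, the effect of randomness is as large as it could be.

\begin{inftheorem}[see Theorem~\ref{thm:sep}]
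There is a collection of regular languages on which a randomized generator is stable and has infinite coverage with probability one. Every generator with countably many possible outputs has worst-case success probability zero on it, even if finitely many hallucinations are allowed.
\end{inftheorem}

\begin{inftheorem}[see Theorem~\ref{thm:as}]
Almost-sure stable generation with infinite coverage is possible exactly for the collections that satisfy the random tell-tale condition (Definition~\ref{def:rtt}). The analogous statement holds with finitely many hallucinations, and for exact and approximate breadth.
\end{inftheorem}

\noindent\emph{Technical Novelty.}
It is not enough to find a random support that suits each plausible target with high probability (Proposition~\ref{prop:levels}). The data can point to many languages in turn, and each gives the generator another chance to discard its support. Our condition asks for one random support that survives an entire sequence of such languages with probability bounded away from zero. The tell-tale of each language limits which languages can follow it.

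\paragraph{Results for Question \#2.}
We introduce a game in which an adversary descends through the collection, while a builder covers each language it meets with one unit of mass on supports that are correct for it. Mass can be reused but not withdrawn. Let $V$ be the least total mass the builder needs.

\begin{inftheorem}[see Theorem~\ref{thm:value}]
For every countable collection and every notion of a correct support, the optimal success probability of stable generation is $1/V$.
\end{inftheorem}

For exact, approximate, and unambiguous generation, $V$ is the same number, an integer or $\infty$. So the equivalence of these notions under stability \cite{KMV24} holds at every success probability. For infinite coverage, every value in $[1,\infty]$ occurs. We also revisit the counterexample of \cite{KMV24} described above. A randomized generator almost surely settles on a subset of the target of \emph{upper} density one, and the best probability of settling on one of \emph{lower} density $\rho$ is $1/(1+\rho)$.

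\medskip\noindent\emph{Technical Novelty.}
The usual diagonalization follows individual outputs, and here each output may have probability zero. We instead prove a locking lemma for the \emph{law} of the final support (Lemma~\ref{lem:lock}). Its proof applies equally to enumerations and to i.i.d.\ samples.

\subsection{Related Work}

\noindent\textbf{Stable Generation.}
The paper \cite{KMV24} characterizes deterministic stable generation with exact and approximate breadth. It leaves infinite coverage open, both with and without finitely many hallucinations. The closest later work is by Mansouri, Pour, Velegkas, and Zilles \cite{MPVZ26}. They characterize stable infinite coverage without hallucinations, also for uncountable collections, and study membership queries and certification. Their characterization is for deterministic generators, and Theorem~\ref{thm:sep} shows that it does not extend to randomized ones.

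\smallskip\noindent\textbf{Probabilistic Inductive Inference.}
Pitt \cite{Pit89} related probabilistic learners to teams and found thresholds at the probabilities $1/k$. Angluin \cite{Ang88} and Kapur and Bilardi \cite{KB96} showed that distribution-free identification from samples is no easier than identification from enumerations. Charikar, Pabbaraju, and Tewari \cite{CPT25} characterize identification with a list of $k$ guesses by a recursive ``$k$-Angluin condition.'' Our game is a weighted version of their recursion, and the exact-breadth case of Theorem~\ref{thm:breadth} is essentially a restatement of these results. Meyer \cite{Mey97a,Mey97b} showed that, under monotonicity constraints and restricted hypothesis spaces, randomness helps \emph{computable} learners even at very high success probability. Our separation holds against arbitrary functions.

\smallskip\noindent\textbf{Randomness in Generation.}
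Cai, Li, Shen, Wang, and Zhang \cite{CLSWZ26} use randomness against a non-adaptive adversary to raise the density of the generated sequence, in the sense of \cite{KW25}, to $1-1/e$. Probability-one guarantees also appear in private generation \cite{MVYZ26}. These results do not ask for a stable support.

\smallskip\noindent\textbf{Techniques We Build On.}
Locking sequences are due to Blum and Blum \cite{BB75}; see \cite{OSW86} for their connection to Baire category. Tracking all languages whose witnesses have appeared, and separating each language from its predecessors, follows \cite{Ang80,KM24,LHJG26}. The builder's task is a form of online fractional set cover \cite{AAABN09}. Corollary~\ref{cor:count} adapts Kelley's intersection numbers \cite{Kel59}.

\section{Preliminaries}

\paragraph{Notation.}
The domain $\cX$ is countably infinite, and a language is an infinite subset of it. A collection $\cL=\{L_1,L_2,\dots\}$ is a nonempty, at most countable list of distinct languages. A \emph{sublanguage} of $K$ is a member of $\cL$ contained in $K$. An enumeration of $K$ is a sequence $x_1,x_2,\dots$ whose range is $K$, and $S_n=\{x_1,\dots,x_n\}$. Measures on $2^{\cX}$ are finite Borel measures for the product topology. We write $\|\nu\|$ for the total variation norm, which is the total mass when $\nu\ge0$.

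\begin{definition}[Criterion]
A \emph{criterion} $\Gamma$ assigns to each $L\in\cL$ a Borel set $\Gamma(L)\subseteq2^{\cX}$ of correct supports. It is \emph{monotone} if $L\subseteq L'$ implies $\Gamma(L)\subseteq\Gamma(L')$. It is \emph{countable} if every $\Gamma(L)$ is countable.
\end{definition}

The following criteria come from \cite{KMV25,KMV24}. The first three are countable and the last two are monotone.
\begin{center}
\begin{tabular}{ll}
\toprule
Criterion & $A\in\Gamma(L)$ if\\
\midrule
Exact breadth & $A=L$\\
Approximate breadth & $A\subseteq L$ and $|L\setminus A|<\infty$\\
Unambiguous generation & $|A\triangle L|$ is finite and less than $|A\triangle L'|$ for all $L'\ne L$\\
Infinite coverage ($\Cov$) & $|A|=\infty$ and $A\subseteq L$\\
\quad with finite hallucinations ($\Cov^*$) & $|A|=\infty$ and $|A\setminus L|<\infty$\\
\bottomrule
\end{tabular}
\end{center}

\begin{definition}[Randomized Stable Generation]
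A \emph{generator} $\G$ consists of a random seed $\omega$ and, for every finite sequence $\sigma$ over $\cX$, a measurable map $\omega\mapsto\G(\sigma,\omega)\in2^{\cX}$. Its support at time $n$ is $\G_n=\G((x_1,\dots,x_n),\omega)$. A run with target $K$ \emph{succeeds} if the sequence $(\G_n)$ is eventually constant and its final value lies in $\Gamma(K)$.

Let $p(\G)$ be the infimum of the success probability over all $K\in\cL$ and all enumerations of $K$, and let $p^*(\cL,\Gamma)=\sup_{\G}p(\G)$. We say that $\G$ \emph{succeeds almost surely} if $p(\G)=1$.
\end{definition}

A generator is \emph{discrete} if it has only countably many possible outputs. This covers deterministic generators, random choices among countably many of them, and all generators that output a finite description of their support.

\begin{remark}[Conventions]
As in \cite{MPVZ26}, the support may contain training strings, since otherwise no valid support could be stable. They can be filtered out when sampling. The enumeration is fixed before the seed is drawn. This matters: against an adversary who knows the seed, a randomized generator is a deterministic one. We impose no computability requirements.
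\end{remark}

\paragraph{Angluin's Condition.}
A collection satisfies \emph{Angluin's condition} \cite{Ang80} if each $K\in\cL$ has a finite subset, its \emph{tell-tale}, that lies in no proper sublanguage of $K$.

\section{Overview of Results and Techniques}\label{sec:results}

\subsection{Results on Almost-Sure Stable Generation}

\begin{example}[Banned Prefixes]
Let $\cX=\{0,1\}^*$. Let $P$ be a finite set of words whose lengths are pairwise different and at least $2$. Let $L_P$ be the set of words with no prefix in $P$. It is regular, and it contains at least half of the words of each length. We write $\cB$ for the collection of all such languages.
\end{example}

\begin{theorem}[Probability One versus Probability Zero]\label{thm:sep}
For the collection $\cB$, some generator succeeds almost surely under $\Cov$. Every discrete generator $\G$ has $p(\G)=0$, even under $\Cov^*$.
\end{theorem}

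The supports of the successful generator are the sets of prefixes of random infinite binary sequences. It can be run on a Turing machine that tosses each coin when it is first needed and remembers the outcome. The following condition explains why it works.

\begin{definition}[Random Tell-Tale Condition]\label{def:rtt}
Fix finite sets $T_L\subseteq L$ for $L\in\cL$. A \emph{trail from $K$} is a finite sequence $K=K_0,K_1,\dots,K_r$ in $\cL$, with $r\ge0$, such that
\[
T_{K_0}\cup\dots\cup T_{K_{t-1}}\subseteq K_t\subseteq K\qquad\text{for }1\le t\le r.
\]
The pair $(\cL,\Gamma)$ satisfies the \emph{random tell-tale condition} if the sets $T_L$ can be chosen so that every $K\in\cL$ has a probability measure $\mu_K$ and a constant $c_K>0$ with
\[
\mu_K\big(\Gamma(K_0)\cap\dots\cap\Gamma(K_r)\big)\ge c_K\qquad\text{for every trail from }K.
\]
\end{definition}

The languages in a trail need not be nested. They are the hypotheses that a growing sample from $K$ can suggest one after another.

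\begin{theorem}[Almost-Sure Stability $\iff$ Random Tell-Tales]\label{thm:as}
If $(\cL,\Gamma)$ satisfies the random tell-tale condition, then some generator succeeds almost surely. If $\Gamma$ is monotone or countable, then the converse holds, and one can take $c_K=1/2$ for all $K$.
\end{theorem}

At probability one, randomness helps only when there are uncountably many supports to choose from.

\begin{proposition}[Removing the Coins]\label{prop:atoms}
Suppose that $\G$ succeeds almost surely, and that $\G$ is discrete or $\Gamma$ is countable. Then:
\begin{equation}\label{eq:det}
\begin{gathered}
\text{every $K\in\cL$ has a finite $T_K\subseteq K$ and a set $A_K$ such that}\\
\text{$A_K\in\Gamma(L)$ for all $L\in\cL$ with $T_K\subseteq L\subseteq K$.}
\end{gathered}
\end{equation}
Moreover, if \eqref{eq:det} holds, then a deterministic generator succeeds on all enumerations.
\end{proposition}

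When finitely many hallucinations are allowed, the characterization can be stated without measures. The \emph{core} of a trail is the intersection of its languages.

\begin{corollary}[Counting Form]\label{cor:count}
Some generator succeeds almost surely under $\Cov^*$ if and only if there are finite sets $T_L\subseteq L$ and constants $c_K>0$ with the following property. For every $K\in\cL$ and every list of $m$ trails from $K$, repetitions allowed, infinitely many strings lie in at least $c_Km$ of the $m$ cores.
\end{corollary}

\subsection{Results on the Optimal Success Probability}

\begin{definition}[Covering Game]
Set $M_0=0$ and $T_0=\emptyset$. The adversary opens with any $K_1\in\cL$. Round $j\ge1$ continues as follows.
\begin{enumerate}
\item The builder chooses a measure $M_j\ge M_{j-1}$ on $2^{\cX}$ with $M_j(\Gamma(K_j))\ge1$, and a finite set $T_j$ with $T_{j-1}\subseteq T_j\subseteq K_j$.
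\item The adversary chooses $K_{j+1}\in\cL$ with $T_j\subseteq K_{j+1}\subsetneq K_j$. If there is none, the play ends.
\end{enumerate}
The \emph{cost} of a builder strategy is the supremum of $\|M_j\|$ over all plays and rounds. The value $V(\cL,\Gamma)\in[1,\infty]$ is the infimum of the costs. The value $V_{\rm d}(\cL,\Gamma)$ is defined in the same way, allowing only measures concentrated on countable sets.
\end{definition}

\begin{theorem}[Optimal Success Probability]\label{thm:value}
For every collection $\cL$ and every criterion $\Gamma$,
\[
p^*(\cL,\Gamma)=\frac1{V(\cL,\Gamma)}\qquad\text{and}\qquad\sup_{\G\text{ discrete}}p(\G)=\frac1{V_{\rm d}(\cL,\Gamma)},
\]
where $1/\infty=0$.
\end{theorem}

We evaluate the game in three settings. Let $D(\cL)$ be the least $k$ such that the builder, ignoring the measures, can end every play within $k$ rounds, and let $D(\cL)=\infty$ if there is no such $k$. Thus $D(\cL)=1$ is Angluin's condition, and $D(\cL)\le k$ is the $k$-Angluin condition of \cite{CPT25} written as a game.

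\begin{theorem}[Breadth Gives Integer Values]\label{thm:breadth}
For exact breadth, approximate breadth, and unambiguous generation, $p^*=1/D(\cL)$.
\end{theorem}

\begin{theorem}[Coverage Gives All Values]\label{thm:spectrum}
For every real $p\in[0,1]$ there is a collection $\cL$ with $p^*(\cL,\Cov)=p^*(\cL,\Cov^*)=p$.
\end{theorem}

Density interpolates between breadth and coverage. For $k\ge1$, let $\cH_k=\{\N\setminus F:|F|\le k\}$, so that $\cH_1$ is the counterexample of \cite{KMV24}. The upper and lower densities of $A\subseteq\N$ are the upper and lower limits of $|A\cap\{1,\dots,n\}|/n$.

\begin{theorem}[Density versus Success Probability]\label{thm:density}
Consider the collection $\cH_k$.
\begin{enumerate}
\item If $\Gamma(L)$ consists of the subsets of $L$ of upper density one, then some generator succeeds almost surely.
\item If $\Gamma(L)$ consists of the subsets of $L$ of lower density at least $\rho\in(0,1]$, then $p^*=1/(1+k\rho)$.
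\end{enumerate}
\end{theorem}

\subsection{Technical Overview}

\paragraph{Lower Bounds.}
The probability that a generator never changes its support after time $n$ is an upper semicontinuous function of the enumeration. By Baire's theorem, these functions have common points of continuity among the enumerations of $K$. At such a point the law of the final support is \emph{locked}: almost all of its mass remains in place when we pass to a nearby enumeration of a sublanguage. Repeating this down a chain of languages accumulates mass, and the total cannot exceed one by more than the small errors. This turns a generator into a builder strategy.

For Theorem~\ref{thm:as}, we instead steer a single enumeration through all the languages of a trail. The finite sets this requires depend on the whole history. We remove that dependence by reducing to trails with increasing indices, of which only finitely many end at a given language.

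\paragraph{Upper Bounds.}
Given a builder strategy, the generator reconstructs from the data a play that reaches the target, and follows one uniformly random particle of the builder's mass. Given random tell-tales, it draws infinitely many independent supports for every language, and discards a support when a currently plausible sublanguage rejects it. The plausible sublanguages of the target form a trail, so almost surely some support is never discarded.

\section{Summary of Characterizations for Randomized Stable Generation}

\begin{center}
\begin{tabular}{lll}
\toprule
Criterion & Almost-sure success & Possible values of $p^*$\\
\midrule
Exact, approximate, unambiguous & Angluin's condition & $1,\frac12,\frac13,\dots$ and $0$\\
$\Cov$ & Random tell-tale condition & all of $[0,1]$\\
$\Cov^*$ & Condition of Corollary~\ref{cor:count} & all of $[0,1]$\\
\bottomrule
\end{tabular}
\end{center}

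In the first row, deterministic success, almost-sure success, and $p^*=1$ coincide. In the other rows they are three different properties. Theorem~\ref{thm:sep} separates the first two, and the next result separates the last two.

\begin{proposition}[Probability Close to One]\label{prop:levels}
\leavevmode
\begin{enumerate}
\item We have $p^*(\cL,\Gamma)=1$ if and only if, for every $K\in\cL$ and $\eps>0$, there are a finite $T\subseteq K$ and a probability measure $\mu$ such that $\mu(\Gamma(L))\ge1-\eps$ for all $L\in\cL$ with $T\subseteq L\subseteq K$.
\item There is a collection with $p^*(\cL,\Cov)=1$ for which no generator succeeds almost surely, even under $\Cov^*$.
\end{enumerate}
\end{proposition}

\section{Implications for the Statistical Setting}

In the statistical setting, $x_1,x_2,\dots$ are drawn i.i.d., independently of the seed, from an unknown distribution whose support is exactly $K$. Success is defined as before, and $p(\G)$ is now the infimum over all such distributions.

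\begin{theorem}[Stable Generation from Samples]\label{thm:iid}
\leavevmode
\begin{enumerate}
\item Theorems~\ref{thm:as} and~\ref{thm:value} and Proposition~\ref{prop:atoms} also hold in the statistical setting. Hence so do their consequences stated above.
\item In the statistical setting, the supremum of $p(\G)$ over deterministic generators is $1/V_{\rm d}(\cL,\Gamma)$.
\end{enumerate}
\end{theorem}

For example, $V_{\rm d}(\cH_1,\Cov)=1$, because the builder can put mass $1/(m-1)$ on each residue class modulo $m$ and never add more. So on $\cH_1$ a deterministic generator can succeed from samples with probability $1-\eps$ under every distribution, although none succeeds on all enumerations. For identification, such a gap is impossible \cite{Ang88,KB96}.

\section{Proofs of Lower Bounds}\label{sec:lower}

We treat both settings at once. A \emph{source} is an infinite sequence over $\cX$ in the adversarial setting, and a distribution on $\cX$ in the statistical setting. The space $\cS$ of sources carries the product topology in the first case and the total variation metric in the second. In both cases it is completely metrizable.

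Let $\cS_K$ be the set of sources with range (or support) $K$, and let $\cS_{\le K}$ be the union of $\cS_L$ over the sublanguages $L$ of $K$. We write $\Pr_s$ for probability over the seed and the data from $s$. The law of $(x_1,\dots,x_m)$ depends continuously on $s$ in total variation: it is locally constant for sequences and $m$-Lipschitz for distributions.

\subsection{A Locking Lemma for Laws}

\begin{lemma}\label{lem:sources}
Let $K$ be a language.
\begin{enumerate}
\item[(a)] $\cS_K$ is a nonempty Baire space.
\item[(b)] If an open set $U\subseteq\cS$ meets $\cS_K$, then there is a finite $T\subseteq K$ such that $U$ meets $\cS_L$ for every language $L\supseteq T$.
\item[(c)] $\cS_{\le K}$ lies in the closure of $\cS_K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Using only strings of $K$ is a closed condition, and using a given string is an open one. So $\cS_K$ is a $G_\delta$ subset of $\cS$, and hence completely metrizable.

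(b) Fix $s\in U\cap\cS_K$. For sequences, $U$ contains all extensions of some prefix of $s$, and we let $T$ be the range of that prefix. For distributions, take $T$ with $s(T)\ge1-\eta$. If $q$ is any distribution with support $L\supseteq T$, then $(1-\eta)s(\cdot\mid T)+\eta q$ has support $L$ and is within $4\eta$ of $s$ in norm. So it suffices to take $\eta$ small.

(c) Apply (b) to a sublanguage $L$ of $K$. It shows that every open set meeting $\cS_L$ meets $\cS_K$.
\end{proof}

Fix a generator $\G$. For $m\ge n$ and Borel $B\subseteq2^{\cX}$, define
\begin{align*}
\nu^s_{n,m}(B)&=\Pr\nolimits_s[\G_n=\dots=\G_m\in B],\\
\nu^s_n(B)&=\Pr\nolimits_s[\G_n\in B\text{ and }\G_m=\G_n\text{ for all }m\ge n],\\
\nu^s(B)&=\Pr\nolimits_s[(\G_n)\text{ is eventually constant with final value in }B].
\end{align*}
The measures $\nu^s_{n,m}$ decrease to $\nu^s_n$, and the measures $\nu^s_n$ increase to $\nu^s$. Being monotone, both limits hold in norm. The map $s\mapsto\nu^s_{n,m}$ is continuous in norm, since it depends only on the law of the first $m$ examples.

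\begin{lemma}[Locking]\label{lem:lock}
For every $K\in\cL$ there is a dense set of sources $s_0\in\cS_K$, which we call \emph{generic}, with the following properties.
\begin{enumerate}
\item[(a)] For all $n$ and $\delta>0$, there is an open $U\ni s_0$ such that $\|\nu^s_n-\nu^{s_0}_n\|\le\delta$ for all $s\in U\cap\cS_{\le K}$.
\item[(b)] For all $\delta>0$, there is an open $U\ni s_0$ such that $\nu^s(B)\ge\nu^{s_0}(B)-\delta$ for all $s\in U\cap\cS_{\le K}$ and all Borel $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h_n(s)=\|\nu^s_n\|=\inf_m\|\nu^s_{n,m}\|$. This is an infimum of continuous functions, so every set $\{h_n\ge q\}$ is closed in $\cS$. Each discontinuity of the restriction of $h_n$ to $\cS_K$ lies on the boundary, relative to $\cS_K$, of one of these sets with $q$ rational. Such boundaries are nowhere dense. By Lemma~\ref{lem:sources}(a), the points $s_0$ at which all these restrictions are continuous are dense in $\cS_K$. Fix one.

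(a) Put $\eta=\delta/5$ and choose $m$ with $\|\nu^{s_0}_{n,m}\|\le h_n(s_0)+\eta$. Choose an open $U\ni s_0$ such that
\[
\|\nu^s_{n,m}-\nu^{s_0}_{n,m}\|\le\eta\ \text{ on }U\qquad\text{and}\qquad h_n(s)\ge h_n(s_0)-\eta\ \text{ on }U\cap\cS_K.
\]
The second inequality defines a closed set, so by Lemma~\ref{lem:sources}(c) it also holds on $U\cap\cS_{\le K}$. For $s$ in this set,
\[
\|\nu^s_{n,m}-\nu^s_n\|=\|\nu^s_{n,m}\|-h_n(s)\le3\eta.
\]
The triangle inequality through $\nu^s_{n,m}$ and $\nu^{s_0}_{n,m}$ gives $\|\nu^s_n-\nu^{s_0}_n\|\le3\eta+\eta+\eta=\delta$.

(b) Choose $n$ with $\|\nu^{s_0}-\nu^{s_0}_n\|\le\delta/2$, apply (a) with $\delta/2$, and use $\nu^s\ge\nu^s_n$.
\end{proof}

\subsection{From Generators to Builders (Lower Bound in Theorem~\ref{thm:value})}\label{sec:lowervalue}

Suppose that $p=p(\G)>0$, and fix $\eps>0$. We describe a builder strategy of cost at most $(1+\eps)/p$.

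The builder maintains open sets $U_j$, starting with $U_0=\cS$, such that $U_{j-1}$ meets $\cS_{K_j}$. In round $j$ it picks a generic $s_j\in U_{j-1}\cap\cS_{K_j}$ and writes $\lambda_j=\nu^{s_j}$. It takes $U_j\ni s_j$ from Lemma~\ref{lem:lock}(b) with $\delta=\eps2^{-j}$. It lets $T_j$ be the union of $T_{j-1}$ and the finite set that Lemma~\ref{lem:sources}(b) gives for $U_j$ and $K_j$. Then $U_j$ meets $\cS_{K_{j+1}}$ for every legal reply $K_{j+1}$.

Using positive parts of signed measures, the builder plays
\[
M_j=\frac1p\Big(\lambda_1+\sum_{i<j}(\lambda_{i+1}-\lambda_i)^+\Big)=\frac1p\Big(\lambda_j+\sum_{i<j}(\lambda_i-\lambda_{i+1})^+\Big).
\]
The first expression shows that $M_j\ge M_{j-1}$. The second shows that $M_j(\Gamma(K_j))\ge\lambda_j(\Gamma(K_j))/p\ge1$. Since $s_{i+1}\in U_i\cap\cS_{\le K_i}$,
\[
\|(\lambda_i-\lambda_{i+1})^+\|=\sup_B\big(\lambda_i(B)-\lambda_{i+1}(B)\big)\le\eps2^{-i}.
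\]
Hence $\|M_j\|\le(1+\eps)/p$. Letting $\eps\to0$ gives $p(\G)\le1/V$. If $\G$ is discrete, then every $M_j$ is concentrated on its countable set of outputs, so $p(\G)\le1/V_{\rm d}$. \qed

\subsection{Removing the Coins (Proof of Proposition~\ref{prop:atoms})}

Fix $K$ and a generic $s_0\in\cS_K$. Under either hypothesis, the probability measure $\nu^{s_0}$ is concentrated on a countable set. So it has an atom $A_K$, of mass $a>0$ say. Take $U$ from Lemma~\ref{lem:lock}(b) with $\delta=a/2$, and take $T_K$ from Lemma~\ref{lem:sources}(b). If $T_K\subseteq L\subseteq K$, then on some source for $L$ the generator settles on $A_K$ with probability at least $a/2$. It succeeds almost surely, so $A_K\in\Gamma(L)$. This proves \eqref{eq:det}.

Given \eqref{eq:det}, use Angluin's rule: output $A_L$ for the first $L\in\cL$ with $T_L\subseteq S_n\subseteq L$, if there is one. On an enumeration of $K$, this choice settles on the first $L$ with $T_L\subseteq K\subseteq L$. That language exists because $K$ qualifies, and $A_L\in\Gamma(K)$ by \eqref{eq:det}. \qed

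\subsection{Necessity of Random Tell-Tales (Lower Bound in Theorem~\ref{thm:as})}

Let $\G$ succeed almost surely. If $\Gamma$ is countable, then \eqref{eq:det} gives the condition, with $\mu_K$ the point mass at $A_K$. So assume that $\Gamma$ is monotone.

\paragraph{Step 1: The Measures.}
For each $K$, fix a generic $s_K\in\cS_K$. Since $\|\nu^{s_K}\|=1$, there is $n(K)$ with $\|\nu^{s_K}_{n(K)}\|\ge0.9$. Let $\mu_K$ be the normalization of $\nu^{s_K}_{n(K)}$, so that $\mu_K\ge\nu^{s_K}_{n(K)}$. Let $U_K\ni s_K$ be given by Lemma~\ref{lem:lock}(a) with $n=n(K)$ and $\delta=0.1$. For $L\in\cL$ and $t\ge0$, put
\[
W_K(L,t)=\big\{s\in\cS:\ \Pr\nolimits_s[\G_m\notin\Gamma(L)]<0.1\cdot2^{-t}\text{ for some }m\ge n(K)\big\}.
\]
This set is open. It contains $\cS_L$, because $\G$ succeeds almost surely on every source for $L$.

\paragraph{Step 2: Tell-Tales That Depend on the History.}
We recursively define \emph{admissible} sequences $\pi=(K_0,\dots,K_t)$. Each comes with an open set $U_\pi$ that meets $\cS_{K_t}$.

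Every one-term sequence $(K)$ is admissible, with $U_{(K)}=U_K\cap W_K(K,0)$. Given an admissible $\pi=(K_0,\dots,K_t)$, use Lemma~\ref{lem:sources}(b) to fix a finite $T_\pi\subseteq K_t$ such that $U_\pi$ meets $\cS_L$ whenever $L\supseteq T_\pi$. For each $L\in\cL$ with $T_\pi\subseteq L\subseteq K_0$, declare the extension $\pi L$ admissible and set
\[
U_{\pi L}=U_\pi\cap W_{K_0}(L,t+1).
\]
This set meets $\cS_L$, as required.

We claim that every admissible $\pi=(K_0,\dots,K_r)$ with $K_0=K$ satisfies
\begin{equation}\label{eq:half}
\mu_K(B)\ge\tfrac12,\qquad\text{where }B=\Gamma(K_0)\cap\dots\cap\Gamma(K_r).
\end{equation}
Pick $s\in U_\pi\cap\cS_{K_r}$ and write $n=n(K)$. As $s\in U_K\cap\cS_{\le K}$, under $s$ the support is constant from time $n$ on with probability at least $0.8$. For each $t\le r$ there is a time $m_t\ge n$ at which the support lies outside $\Gamma(K_t)$ with probability less than $0.1\cdot2^{-t}$. A union bound gives $\nu^s_n(B)\ge0.8-0.2$. Therefore $\mu_K(B)\ge\nu_n^{s_K}(B)\ge0.6-0.1$, which is \eqref{eq:half}.

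\paragraph{Step 3: Removing the History.}
Only finitely many admissible sequences have strictly increasing indices and end in $L_j$. Let $T_{L_j}$ be the union of their sets $T_\pi$, together with one element of $L_j\setminus L_i$ for each $i<j$ for which this difference is nonempty. This is a finite subset of $L_j$, and
\begin{equation}\label{eq:record}
i\le j\ \text{ and }\ T_{L_j}\subseteq L_i\quad\Longrightarrow\quad L_j\subseteq L_i.
\end{equation}

Consider a trail from $K$. Call a term a \emph{record} if its index exceeds the indices of all earlier terms. In particular, the first term is a record. The records form an admissible sequence. Indeed, if an initial segment $\pi$ of them is admissible and ends in $L$, then $T_\pi\subseteq T_L$, and the next record contains $T_L$.

Any other term $L_i$ comes after a record $L_j$ with $j\ge i$. By \eqref{eq:record} and monotonicity, $\Gamma(L_j)\subseteq\Gamma(L_i)$. So the intersection of the sets $\Gamma(\cdot)$ over the trail equals the intersection over its records. By \eqref{eq:half}, it has $\mu_K$-measure at least $1/2$. \qed

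\section{Proofs of Upper Bounds}\label{sec:upper}

We analyze the first two generators on an arbitrary fixed enumeration. An i.i.d.\ sample is almost surely an enumeration of its support and is independent of the seed, so the same guarantees hold in the statistical setting. Together with Section~\ref{sec:lower}, this gives Theorem~\ref{thm:iid}(1).

\subsection{From Builders to Generators (Upper Bound in Theorem~\ref{thm:value})}\label{sec:uppervalue}

Fix a builder strategy of cost $v<\infty$. A \emph{position} $\pi$ is a finite sequence of legal adversary moves against this strategy. There are countably many positions. Let $M_\pi$ and $T_\pi$ be the builder's reply at $\pi$, and let $\Delta_\pi\ge0$ be the measure added in that reply.

For $Y\subseteq\cX$, define positions $\pi_0(Y),\pi_1(Y),\dots$ by a recursion like that of \cite{CPT25}. The position $\pi_0(Y)$ is empty. Given $\pi=\pi_j(Y)$, let $\pi_{j+1}(Y)=\pi L$, where $L$ is the legal move of least index such that
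\begin{equation}\label{eq:test}
T_{\pi L}\subseteq Y\subseteq L.
\end{equation}
The recursion stops if there is no such move.

\begin{mdframed}
\textbf{Seed.} Independently draw $u$ uniformly from $(0,v]$, and $A_\pi\sim\Delta_\pi/\|\Delta_\pi\|$ for every nonempty position $\pi$ with $\Delta_\pi\ne0$.

\smallskip\noindent\textbf{At time $n$.} Find the first position $\pi$ among $\pi_1(S_n),\dots,\pi_n(S_n)$ with $\|M_\pi\|\ge u$, and output $A_\pi$. If there is none, output $\emptyset$.
\end{mdframed}

Let the target be $K=L_z$, and first run the recursion with $Y=K$. Until $K$ itself is played, it is a legal move and passes \eqref{eq:test}. So all moves up to that point have index at most $z$. They are distinct, so $\pi_r(K)$ ends in $K$ for some $r\le z$.

These $r$ steps are decided by finitely many tests \eqref{eq:test}. For large $n$, each test has the same outcome for $Y=S_n$ as for $Y=K$. Thus $\pi_j(S_n)=\pi_j(K)$ for all $j\le r$ and all large $n$.

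Write $\pi_j=\pi_j(K)$. If $\|M_{\pi_{j-1}}\|<u\le\|M_{\pi_j}\|$ with $j\le r$, then the generator settles on $A_{\pi_j}$. This happens with probability $\|\Delta_{\pi_j}\|/v$. The success probability is therefore at least
\[
\frac1v\sum_{j=1}^r\Delta_{\pi_j}(\Gamma(K))=\frac{M_{\pi_r}(\Gamma(K))}{v}\ge\frac1v.
\]
If the builder's measures are concentrated on countable sets, then the generator is discrete. With Section~\ref{sec:lowervalue}, this proves Theorem~\ref{thm:value}. \qed

\subsection{Sufficiency of Random Tell-Tales (Upper Bound in Theorem~\ref{thm:as})}

Call $L_j$ \emph{active} at time $n$ if $j\le n$ and $T_{L_j}\subseteq S_n\subseteq L_j$. A \emph{candidate} is a pair $(L,i)\in\cL\times\N$. Arrange the candidates in a fixed sequence.

\begin{mdframed}
\textbf{Seed.} Draw $A_{L,i}\sim\mu_L$ independently for all candidates $(L,i)$.

\smallskip\noindent\textbf{At time $n$.}
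\begin{enumerate}
\item For all active $L$ and $L'$ with $L'\subseteq L$, permanently discard every candidate $(L,i)$ with $A_{L,i}\notin\Gamma(L')$.
\item Call $(L,i)$ \emph{alive} if $L$ is active and $(L,i)$ has not been discarded.
\item Output $A_{L,i}$ for the first alive candidate, or $\emptyset$ if there is none.
\end{enumerate}
\end{mdframed}

Fix an enumeration of $K$. The times at which a language is active form an interval, and so do the times at which a candidate is alive. The target is active exactly from some time $n_0$ on. Call a candidate \emph{permanent} if it is alive at all large times.

\paragraph{A Permanent Candidate Exists Almost Surely.}
List the sublanguages of $K$ that are active at some time $n\ge n_0$, in order of the first such time, starting with $K$. Finitely many languages are active at each time, so this gives a finite or infinite sequence $K_0,K_1,\dots$. It does not depend on the seed.

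If $L$ is active at time $n$ and $L'$ is active at time $n'\ge n$, then $T_L\subseteq S_n\subseteq S_{n'}\subseteq L'$. So every finite initial segment of the list is a trail from $K$. By continuity of measure, $\mu_K(\bigcap_t\Gamma(K_t))\ge c_K$. The candidate $(K,i)$ is permanent whenever $A_{K,i}$ lies in this intersection. These events are independent over $i$, so almost surely one of them occurs.

\paragraph{The First Permanent Candidate Is Correct.}
Let $(L,i)$ be the first permanent candidate. The finitely many earlier candidates are alive only finitely often, so the output settles on $A_{L,i}$. Since $L$ stays active, $K\subseteq L$. At large times $K$ and $L$ are both active and $(L,i)$ is not discarded. Hence $A_{L,i}\in\Gamma(K)$. \qed

\subsection{Extracting Coins from Samples (Proof of Theorem~\ref{thm:iid}(2))}

A deterministic generator is discrete, so Section~\ref{sec:lowervalue} gives $p(\G)\le1/V_{\rm d}$.

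Conversely, take the generator of Section~\ref{sec:uppervalue} for a strategy of cost $v$ whose measures are concentrated on countable sets. We obtain its seed from the data by von Neumann's trick \cite{vN51}. Fix a linear order on $\cX$. Each pair $(x_{2i-1},x_{2i})$ with distinct entries yields one bit, according to which entry is larger. This produces an infinite sequence of independent fair bits.

Split the bits into countably many independent uniform numbers in $[0,1]$. One of them gives $u$. Each $A_\pi$ is read off another, by a partition of $[0,1]$ into countably many intervals. At time $n$, run the generator with the bits not yet obtained set to $1$.

Almost surely, each $A_\pi$ and each comparison between $u$ and $\|M_\pi\|$ is decided by finitely many bits. Almost surely, the sample also enumerates $K$. So whenever $u\le\|M_{\pi_r(K)}\|$, the output settles on the same set as with the full seed. That set depends only on the seed and on $K$, not on the enumeration. The dependence between seed and data is therefore harmless, and the success probability is at least $1/v$. \qed

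\section{Proofs for Particular Notions and Collections}

\subsection{Banned Prefixes (Proof of Theorem~\ref{thm:sep})}

\paragraph{Discrete Generators Fail.}
By Theorem~\ref{thm:value}, it suffices to show that $V_{\rm d}(\cB,\Cov^*)=\infty$. Suppose that $K_j=L_P$ and that the builder has played $M_j$ and $T_j$. Choose infinite sets $A_1,\dots,A_m$ that carry all but at most $1/2$ of the mass that $M_j$ puts on infinite sets. Choose distinct lengths $\ell_1,\dots,\ell_m\ge2$ that exceed the lengths of all words in $P\cup T_j$.

By the pigeonhole principle, some word $w_i$ of length $\ell_i$ is a prefix of infinitely many words of $A_i$. Let $K_{j+1}=L_{P\cup\{w_1,\dots,w_m\}}$. Then $T_j\subseteq K_{j+1}\subseteq K_j$, and no $A_i$ lies in $\Cov^*(K_{j+1})$. Thus $M_j(\Cov^*(K_{j+1}))\le1/2$. In particular $K_{j+1}\ne K_j$, so the move is legal. The builder must add mass at least $1/2$ in each of infinitely many rounds.

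\paragraph{A Randomized Generator Succeeds.}
We verify Definition~\ref{def:rtt}. For each $L\in\cB$, fix a set $P(L)$ that defines it. Let $n(L)$ be the largest length in $P(L)$, or $0$ if $P(L)$ is empty. Let $T_L$ consist of the words of $L$ of length at most $n(L)$. For every $K$, let $\mu_K$ be the law of the set of prefixes of a uniformly random $\xi\in\{0,1\}^{\N}$.

Consider a trail $K_0,\dots,K_r$. Call $w\in P(K_t)$ \emph{new} if $|w|>n(K_i)$ for all $i<t$. The new words have pairwise different lengths.

We claim that every $w\in P(K_t)$ has a new word as a prefix. If $w$ is not new, then $|w|\le n(K_i)$ for some $i<t$. Since $w\notin K_t$ and $T_{K_i}\subseteq K_t$, we get $w\notin K_i$. So $w$ has a prefix in $P(K_i)$, and the claim follows by induction on $t$.

With probability at least $1-\sum_{\ell\ge2}2^{-\ell}=1/2$, no new word is a prefix of $\xi$. In that case all prefixes of $\xi$ lie in every $K_t$. Theorem~\ref{thm:as} now applies. \qed

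\subsection{Finite Hallucinations (Proof of Corollary~\ref{cor:count})}

Fix the sets $T_L$, a language $K$, and $c>0$. List the cores of the trails from $K$ as $C_1,C_2,\dots$. Say that $A$ \emph{fits} $C$ if $A$ is infinite and $A\setminus C$ is finite. A set is correct under $\Cov^*$ for all languages of a trail exactly when it fits the core. By Theorem~\ref{thm:as}, it suffices to show that the counting condition with constant $c$ holds if and only if some random set fits each $C_i$ with probability at least $c$. We follow Kelley's argument \cite{Kel59}.

Given such a random set and a list of $m$ cores, averaging shows that some $A$ fits at least $cm$ of them. All but finitely many elements of $A$ lie in all of those cores.

Conversely, assume the counting condition. The \emph{pattern} of a string $x$ is the sequence $(\mathbf 1[x\in C_i])_{i\ge1}$. Let $Z$ be the set of $z\in\{0,1\}^{\N}$ such that, for every $n$, infinitely many strings have a pattern that agrees with $z$ on the first $n$ coordinates. The set $Z$ is compact.

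Given a list of $m$ indices, the counting condition supplies infinitely many strings. An accumulation point of their patterns lies in $Z$ and equals $1$ on at least $cm$ entries of the list. Hence $\max_{z\in Z}\sum_{i\le n}w_iz_i\ge c$ for every rational probability vector $(w_1,\dots,w_n)$, and by continuity for every real one. The minimax theorem gives a distribution on $Z$ with $\Pr[z_i=1]\ge c$ for $i\le n$. A weak limit point of these distributions has this property for all $i$.

Draw $z$ from this limit. In a fixed ordering of $\cX$, let $a_n$ be the first string outside $\{a_1,\dots,a_{n-1}\}$ whose pattern agrees with $z$ on the first $n$ coordinates. The set $\{a_1,a_2,\dots\}$ is a Borel function of $z$, and it fits $C_i$ whenever $z_i=1$. \qed

\subsection{Notions of Breadth (Proof of Theorem~\ref{thm:breadth})}

We show that $V=D$. Adding a unit point mass at $K_j$ in round $j$ gives $V\le D$.

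Conversely, fix a strategy of cost $v<\infty$. For exact breadth and unambiguous generation, the sets $\Gamma(K_j)$ are pairwise disjoint. So every play has at most $v$ rounds.

For approximate breadth, fix $\eps\in(0,1)$. In round $j$, replace $T_j$ by a finite set $T'_j$ with $T_j\cup T'_{j-1}\subseteq T'_j\subseteq K_j$, chosen so large that
\[
B_j=\{A\in\Gamma(K_j):K_j\setminus A\subseteq T'_j\}
\]
has $M_j(B_j)\ge1-\eps$. Every play against the sets $T'_j$ is also legal against the original strategy. If $A\in B_j\cap B_l$ with $j<l$, then $K_j\subseteq A\cup T'_j\subseteq K_l$, which is impossible. So the sets $B_j$ are disjoint, and every play has at most $v/(1-\eps)$ rounds. Hence $D\le V$. \qed

\subsection{Fractional Values (Proofs of Theorems~\ref{thm:spectrum} and~\ref{thm:density})}

Both computations use the following pair of bounds.

\begin{lemma}\label{lem:bounds}
Let $k\ge1$ and $\eta\in(0,1]$.
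\begin{enumerate}
\item[(a)] Let $\Gamma$ be monotone. Suppose that the adversary can open so that, in each round $j\le k$, it finds $K_{j+1}\in\cL$ with $T_j\subseteq K_{j+1}\subseteq K_j$ and $M_j(\Gamma(K_j)\setminus\Gamma(K_{j+1}))\ge\eta$. Then $V\ge1+k\eta$.
\item[(b)] Suppose that each $L\in\cL$ has a rank $r(L)\in\{0,\dots,k\}$ and a probability measure $\lambda_L$ concentrated on $\Gamma(L)$. Suppose that $L'\subsetneq L$ implies $r(L')\ge r(L)$ and $\lambda_L\ge(1-\eta)^{r(L')-r(L)}\lambda_{L'}$. Then $V\le1+k\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The moves are legal, since $\eta>0$ forces $K_{j+1}\ne K_j$. The $k$ differences and the set $\Gamma(K_{k+1})$ are pairwise disjoint, so $\|M_{k+1}\|\ge k\eta+1$.

(b) Play $M_1=\lambda_{K_1}$. If the move to $K_{j+1}$ raises the rank by $d$, add $(1-(1-\eta)^d)\lambda_{K_{j+1}}$. This maintains $M_j\ge\lambda_{K_j}$ and costs at most $d\eta$. The increases in rank sum to at most $k$.
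\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}]
We always have $V(\cL,\Cov^*)\le V(\cL,\Cov)$. For $p=1$, take a single language.

For $p=0$, take all infinite regular languages over $\{0,1\}$. By the pumping lemma, for every $N$ the language $K_j$ contains $N$ pairwise disjoint infinite regular languages $R_1,\dots,R_N$. The sets $\Cov^*(T_j\cup R_i)$ are pairwise disjoint. If $N>2\|M_j\|$, one of them has mass below $1/2$, and the adversary plays that $T_j\cup R_i$. Hence $V(\cL,\Cov^*)=\infty$.

\smallskip\noindent\emph{The collection for $0<p<1$.}
Write $1/p=1+k\delta$ with $k\in\N$ and $0<\delta\le1/2$. Let $\cX=(\mathbb Q/\mathbb Z)^k\times\N$. A \emph{column} is a set $\{\theta\}\times\N$. An \emph{arc} is an interval $[a,a+\delta)$ modulo $1$ with $a$ rational. The collection consists of all sets
\[
F\cup\{(\theta,n):\theta_i\notin I_i\text{ for all }i\in J\},
\]
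where $F\subseteq\cX$ is finite, $J\subseteq\{1,\dots,k\}$, and each $I_i$ is an arc. It is countable. The columns contained in a language determine $J$ and the arcs. All arcs have the same length, so passing to a sublanguage can only enlarge $J$ and leaves the existing arcs unchanged. Fix $N>2/\delta$, and call the multiples of $1/N$ \emph{grid points}.

\smallskip\noindent\emph{The adversary, under $\Cov^*$.}
Open with $K_1=\cX$. Suppose that $K_j$ has $J=\{1,\dots,j-1\}$, where $j\le k$. Consider the $N$ arcs that start at grid points. Every point of the circle lies in at least $\delta N-1$ of them. So for every infinite $A$, at least $\delta N-1$ of these arcs contain the coordinate $\theta_j$ of infinitely many elements of $A$. By averaging, a single arc $I$ does so for a subset of $\Cov^*(K_j)$ of $M_j$-mass at least $\delta-1/N$. No set in this subset is correct for
\[
K_{j+1}=T_j\cup\{(\theta,n)\in K_j:\theta_j\notin I\}.
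\]
Lemma~\ref{lem:bounds}(a) gives $V(\cL,\Cov^*)\ge1+k(\delta-1/N)$.

\smallskip\noindent\emph{The builder, under $\Cov$.}
Let $r(L)=|J|$. Let $\lambda_L$ be uniform on those columns contained in $L$ whose coordinates $\theta_i$ are all grid points. An arc contains at most $\delta N+1<N$ grid points. So each additional arc removes at most a fraction $\delta+1/N$ of these columns. Lemma~\ref{lem:bounds}(b) gives $V(\cL,\Cov)\le1+k(\delta+1/N)$.

Letting $N\to\infty$ shows that both values equal $1/p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
Call the elements of $\N\setminus L$ the \emph{holes} of $L$.

(1) We verify Definition~\ref{def:rtt}. Split $\N$ into blocks $I_b=\{b!,\dots,(b+1)!-1\}$ for $b\ge1$. Select block $b$ with probability $1/(4kb)$, independently, and let $A$ be the union of the selected blocks. Almost surely infinitely many blocks are selected, so $A$ has upper density one. Let every $\mu_K$ be the law of $A$.

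Let $\beta(L)$ be the number of the block that contains the largest hole of $L$, with $\beta(\N)=0$. Put $T_L=L\cap(I_1\cup\dots\cup I_{2\beta(L)})$.

In a trail, call a hole of $K_t$ \emph{new} if it belongs to every earlier $K_i$. Such a hole lies in $K_i\setminus T_{K_i}$, so its block number exceeds $2\beta(K_i)$, for every $i<t$. By induction, the $q$-th language that has new holes has them all in blocks numbered at least $2^{q-1}$. Every hole is new when it first occurs. So $A$ contains a hole of some language of the trail with probability at most
\[
\sum_{q\ge1}\frac{k}{4k\cdot2^{q-1}}=\frac12.
\]
Theorem~\ref{thm:as} applies.

(2) The adversary opens with $\N$. By Fatou's lemma, in round $j\le k$,
\[
\liminf_{n\to\infty}\frac1n\sum_{x=1}^nM_j\big(\{A\in\Gamma(K_j):x\in A\}\big)\ge\rho\,M_j(\Gamma(K_j))\ge\rho.
\]
So for $0<\eps<\rho$, infinitely many $x$ have a summand of at least $\rho-\eps$. The adversary picks such an $x\in K_j\setminus T_j$ and plays $K_j\setminus\{x\}$. Lemma~\ref{lem:bounds}(a) gives $V\ge1+k(\rho-\eps)$.

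For the builder, let $r(L)$ be the number of holes. Let $\lambda_L$ be the law of the set that contains each element of $L$ independently with probability $\rho$. This set has density $\rho$ almost surely. If $L'\subsetneq L$, the restriction of $\lambda_L$ to the subsets of $L'$ is $(1-\rho)^{r(L')-r(L)}\lambda_{L'}$. Lemma~\ref{lem:bounds}(b) gives $V\le1+k\rho$.
\end{proof}

\subsection{Probability Close to One (Proof of Proposition~\ref{prop:levels})}

(1) Suppose that the condition holds. The builder answers the opening move with $T$ and $\mu/(1-\eps)$, and never adds mass. So $V=1$.

Conversely, take a strategy of cost at most $1+\eps$, and let $M_1,T_1$ be its reply to $K$. Since $\|M_1\|\ge1$, its next reply adds mass at most $\eps$. So $M_1(\Gamma(L))\ge1-\eps$ whenever $T_1\subseteq L\subseteq K$. The normalization of $M_1$ gives each such $\Gamma(L)$ probability at least $(1-\eps)/(1+\eps)$.

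\smallskip
(2) Let $\cX$ be the disjoint union of infinite \emph{columns} $C_{b,i}$, for $b\ge2$ and $1\le i\le b$. We call $b$ the \emph{level} of the column. Let $X_b$ be the union of the columns of level at most $b$. The collection consists of $\cX$ and all sets $(X_b\setminus C)\cup F$, where $C$ is a column of $X_b$ and $F\subseteq C$ is finite.

We check the condition in (1) for $\Cov$. For $K=\cX$, let $T$ be one point of level $b$, and let $\mu$ be uniform on the $b$ columns of that level. Every language containing $T$ contains at least $b-1$ of these columns, and $b$ can be taken as large as we like. For $K=(X_b\setminus C)\cup F$, let $T$ be one point of $K$ of level $b$. Every sublanguage of $K$ that contains $T$ has the same $b$ and $C$. So the point mass at $X_b\setminus C$ works. Thus $p^*(\cL,\Cov)=1$.

Now fix any finite sets $T_L\subseteq L$. Choose $b$ with $T_{\cX}\subseteq X_b$, and list the columns of $X_b$ as $C_1,\dots,C_r$. Put $K_0=\cX$ and
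\[
K_t=(X_b\setminus C_t)\cup T_{K_0}\cup\dots\cup T_{K_{t-1}}\qquad\text{for }1\le t\le r.
\]
By induction, each $K_t$ with $t\ge1$ is a subset of $X_b$ and belongs to the collection. These languages form a trail from $\cX$ whose core is finite. So no set is correct under $\Cov^*$ for all of them, and the random tell-tale condition fails. By Theorem~\ref{thm:as}, no generator succeeds almost surely. \qed

\section{Concluding Remarks}

Randomized training affects the lower bounds of \cite{KMV24} in two different ways. Those for stable generation with exact and approximate breadth survive at every success probability above $1/2$. The one for infinite coverage can be overcome with probability one, even by supports of upper density one. Stability still has a price, which the covering game measures exactly. For the collection of all infinite regular languages, the optimal success probability is zero.

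Three questions remain open. First, we proved that random tell-tales are necessary only for monotone or countable criteria, and we do not know whether this holds for all criteria. Second, our generators rely on the countability of $\cL$, which the deterministic characterization of \cite{MPVZ26} does not need. Third, our adversary sees no outputs, and it would be interesting to know how much of the advantage remains if it sees a limited number of generated strings.

\end{document}
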